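\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Automatic Stability of Smooth Readouts in Forecasting Chaotic Systems through Causal Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A causal embedding forecasts by feeding back a readout of two successive states of a driven system. Data fix the readout only on the embedded set, while stability depends on its values off that set. We ask whether all the readouts that fit the data can be stable. Fix a chaotic, exponentially attracting set of a diffeomorphism, no open piece of which lies in a hypersurface. For almost every contracting $\tanh$ network, we prove that every exact $C^\infty$ readout makes the embedded set an exponentially stable attractor. The same holds for a class of non-invertible maps. With a delay line in place of the network the statement is false, and with one state in place of two no exact $C^\infty$ readout exists. The reason is that, under a chaotic input, no neuron is even locally a smooth function of the other neurons and finitely many inputs, unless the weights lie in a pluripolar set.
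\end{abstract}

\section{Introduction}

A model built from measurements of a deterministic system has seen only the states that the system visits. Once the model runs on its own output, the first error takes it to a state about which the measurements say nothing. Whether it then returns decides whether it is of any use over long times.

The difficulty is familiar from Takens delay embedding \cite{Takens}. The observations determine a map on a thin subset of the delay space, and a learning algorithm selects one of its many extensions. The extension brings spurious Lyapunov exponents, which may be positive \cite{DG,STY}. In reservoir computing \cite{JH}, where the delay line is replaced by a randomly chosen recurrent network, the same transversal instability is a known cause of failure \cite{LHO}.

Earlier work looks for \emph{some} stable extension. Hart, Hook and Dawes \cite{HHD} obtain one for structurally stable systems embedded in a sufficiently large network. Berry and Das \cite{BD} bound the excess of the top Lyapunov exponent for the best $C^1$ extension, and point out that a learner need not find it. Oishi et al.\ \cite{O1,O2} design the weights so as to suppress unstable modes, and note that no a priori guarantee is available for standard random reservoirs. J.~D.~Hart \cite{JHart} observes numerically that in successful reconstructions the extra exponents are often close to the conditional exponents of the driven network.

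Manjunath, de Clercq and Steynberg \cite{MCS} (see also \cite{Manj}) read the forecast from \emph{two successive} states of the network. Their causal embedding theorem guarantees that an exact readout exists. For stability they establish global dissipativity: a closed ``cushion'' around the embedded set contains the asymptotic dynamics of every readout in a compact family. This follows from compactness, and it does not show that the cushion is small. It leaves a natural question: \emph{can fitting the data force stability, whichever smooth readout the learner selects?}

We show that it can, and that the cause is chaos. For almost all weights, the set traced by the inputs and states is so rough that a $C^\infty$ function vanishing on it also has vanishing derivatives in all the state directions (Theorem~\ref{Thm_Ind}). With one state this leaves no smooth exact readout at all (Theorem~\ref{Thm_Few}). With two states, and an attractor that fills out its own phase space, it leaves just one, up to terms that vanish to infinite order (Theorem~\ref{Thm_Unique}). That one is stable, and the cushion for nearby runs shrinks with the training error (Theorem~\ref{Thm_Stable}). Theorem~\ref{Thm_Unstable} shows that the hypotheses cannot be dropped.

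That the response to a chaotic drive can be rough is classical \cite{KMY,Badii}, and its regularity has been studied closely \cite{Stark,HNW,GHO}. That a rough set determines derivatives along its generalized tangent spaces is also known; see Ott and Yorke \cite{OY}. We need more than a failure of differentiability, since a single smooth relation between the neurons leaves room for an unstable readout. To our knowledge, Theorem~\ref{Thm_Ind} is the first result to exclude all such relations for a fully connected nonlinear network. It allows any contraction rate, it assumes neither hyperbolicity nor genericity of the input, and only the finitely many weights are varied. Its proof combines the determinant estimate of Bombieri and Pila \cite{BP} with pluripotential theory.

\section{Smooth Readouts of an SI-invertible Reservoir Computer}\label{Sec_RC}

Throughout, smooth means $C^\infty$ and norms are Euclidean. Fix $0<a\le1$ and integers $m,N\ge1$. As in \cite{MCS}, we consider the driven system
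\begin{equation}\label{eq_RNN}
x_{n+1}=g(u_n,x_n),\qquad g(u,x)=(1-a)x+a\tanh(Au+Bx),
\end{equation}
with $u\in\R^m$, $x\in\R^N$ and $\tanh$ acting on each component. The weights $\lambda=(A,B)$ range over the convex open set
$$\Lambda=\{(A,B)\in\R^{N\times m}\times\R^{N\times N}:\|B\|<1\}.$$
The map $g(u,\cdot)$ preserves $X=[-1,1]^N$ and contracts by the factor $\rho=1-a+a\|B\|<1$. Hence each bounded input $\bar u=\{u_n\}_{n\in\Z}$ has exactly one solution $x_n=x_n(\lambda,\bar u)$ in $X$, and
\begin{equation}\label{eq_fade}
|x_n(\lambda,\bar u)-x_n(\lambda,\bar v)|\le\|A\|\sum_{j\ge1}\rho^{j-1}|u_{n-j}-v_{n-j}|.
\end{equation}

{\bf Readouts.} Let $M\subset\R^m$ be a smooth submanifold of positive dimension without boundary, for instance an open set. Let $T:M\to M$ be smooth, and let $U\subset M$ be nonempty and compact with $T(U)=U$. Write $\Omega_T$ for the set of bi-infinite orbits in $U$, and put
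$$Z_T=\{(u_0,x_0):\bar u\in\Omega_T\},\qquad Y_T=\{(x_0,x_1):\bar u\in\Omega_T\}.$$
Thus $Y_T=\iota(Z_T)$, where $\iota(u,x)=(x,g(u,x))$.

When discussing readouts of $(U,T)$ we assume that $N\ge m$ and that $A$ has a left inverse $A^+$, which excludes a null set of weights. The input is then recovered from $x$ and $x'=g(u,x)$ by
\begin{equation}\label{eq_SI}
u=A^+\Big(\tanh^{-1}\frac{x'-(1-a)x}{a}-Bx\Big).
\end{equation}
This is the state-input (SI) invertibility of \cite{MCS}. It makes $\iota$ a smooth embedding of $M\times\R^N$ in $\R^{2N}$.

A \emph{readout} is a map $\Gamma$ from a neighborhood of $Y_T$ in $\R^{2N}$ to $M$. It is \emph{exact} if $\Gamma(x_{n-1},x_n)=u_n$ along every orbit in $U$. A smooth exact readout $\Gamma_0$ is obtained by applying \eqref{eq_SI}, then a smooth retraction onto $M$, and then $T$. An autonomous run iterates
$$G_\Gamma(x,x')=\big(x',\,g(\Gamma(x,x'),x')\big).$$
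With $\kappa_\Gamma(x,x')=(\Gamma(x,x'),x')$ we have $G_\Gamma=\iota\circ\kappa_\Gamma$. Therefore
\begin{equation}\label{eq_conj}
G_\Gamma^{n+1}=\iota\circ F_\Gamma^n\circ\kappa_\Gamma,\qquad\text{where}\quad F_\Gamma(u,x)=\kappa_\Gamma(\iota(u,x))=\big(\Gamma(\iota(u,x)),\,g(u,x)\big).
\end{equation}
Exactness says that $F_\Gamma$ agrees on $Z_T$ with $F(u,x)=(Tu,g(u,x))$.

{\bf Chaotic inputs.} An \emph{input set} is a nonempty compact set $\Omega\subset(\R^m)^\Z$ with $\sigma\Omega=\Omega$, where $(\sigma\bar u)_n=u_{n+1}$. Two distinct inputs form a \emph{stable pair} if $|u_n-v_n|\to0$ exponentially as $n\to+\infty$. We call an ergodic probability measure on $\Omega$ \emph{chaotic} if every Borel set of full measure contains a stable pair. We call $\Omega$ chaotic if every nonempty open subset has positive mass for some chaotic measure, and $(U,T)$ chaotic if $\Omega_T$ is.

{\bf Examples of chaotic inputs.} An ergodic measure $\nu$ on $U$ lifts to an ergodic measure on $\Omega_T$. The lift is chaotic in each of two cases.

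1. $T$ is a diffeomorphism of a closed manifold and $\nu$ has positive entropy. This follows from the theorem of Ledrappier and Young recalled in the Appendix.

2. $T$ is not injective on any set of full measure. A set of full measure in $\Omega_T$ then contains orbits with $u_0\ne v_0$ and $u_1=v_1$.

By continuity of $T$, every nonempty open subset of $\Omega_T$ contains a set $\{\bar u:u_{-n}\in J\}$ with $n\ge 0$ and $J$ nonempty and open in $U$. So $(U,T)$ is chaotic as soon as the supports of such measures have dense union in $U$. This covers nontrivial homoclinic classes, sampled transitive Anosov flows and expanding maps.

\section{Independence of the Neurons under a Chaotic Input}

For an input set $\Omega$ and $\ell\ge1$, put
$$Z^\ell_\lambda=\{(u_0,\ldots,u_{\ell-1},x_0(\lambda,\bar u)):\bar u\in\Omega\}\subset\R^{\ell m}\times\R^N .$$
The facts on plurisubharmonic (psh) functions that we use are listed in the Appendix.

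\begin{Theorem}{\bf (Independence Theorem.)}\label{Thm_Ind}
Let $\Omega$ be a chaotic input set. For all $\lambda\in\Lambda$ outside a pluripolar set, and hence for almost all $\lambda$, the following holds for every $\ell\ge1$. If a smooth function $\psi$ on an open set $O\subset\R^{\ell m}\times\R^N$ vanishes on $Z^\ell_\lambda\cap O$, then so does $\partial_x\psi$.
\end{Theorem}

The idea is to follow a cluster of inputs that converge to one another. A smooth relation makes certain determinants of their states decay very fast. For one slow, almost linear network we can compute that the decay is much slower, and analytic dependence on the weights carries this to almost every network.

{\bf Proof.} {\bf Step 1: complex weights.} Let $\lambda_0\in\Lambda$, and let $X_\epsilon$ be the closed $\epsilon$-neighborhood of $X$ in $\C^N$. The input values lie in a compact set. So for small $\epsilon$ and all complex $\lambda$ near $\lambda_0$, the map $g(u,\cdot)$ is holomorphic near the convex set $X_\epsilon$, with $\|\partial_xg\|\le\rho'<1$. For $\lambda$ in a smaller ball it sends $X$ to within $(1-\rho')\epsilon$ of $X$, and hence sends $X_\epsilon$ into itself. The iterates started from $0$ at time $-j$ then converge uniformly as $j\to\infty$.

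Thus all the functions $x_n(\cdot,\bar u)$ extend holomorphically to this ball, with a common bound. The extensions agree where two such balls overlap, because the balls have real centers. Their union is a connected open set $\mathcal O\supset\Lambda$.

{\bf Step 2: several networks at once.} Let $V$ be a nonempty member of a countable base of $\Omega$. Let $E=E(\ell,V)$ be the set of $\lambda\in\Lambda$ for which one coordinate of $x_0(\lambda,\bar u)$ is given, for all $\bar u\in V$, by a smooth function on $\R^{\ell m+N-1}$ of $u_0,\ldots,u_{\ell-1}$ and the other coordinates. By the implicit function theorem and a cut-off, every $\lambda$ at which the conclusion fails lies in one of these countably many sets. So we fix $\ell$ and $V$, and prove that $E$ is pluripolar.

Put $q=\ell m+1$ and $D=qN\ge2$. For $\bl=(\lambda_1,\ldots,\lambda_q)\in\mathcal O^q$, let $\bx_n(\bl,\bar u)\in\C^D$ list the states of the $q$ networks under the same input. Suppose that $\bl\in E^q$. Let $y_n(\bar u)$ list $u_n,\ldots,u_{n+\ell-1}$ and the $N-1$ free coordinates of each network. It has $\ell m+q(N-1)=D-1$ entries, and there is a smooth map $\Phi:\R^{D-1}\to\R^D$, depending on $\bl$, with
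\begin{equation}\label{eq_param}
\bx_n(\bl,\bar u)=\Phi(y_n(\bar u))\qquad\text{whenever }\sigma^n\bar u\in V.
\end{equation}

{\bf Step 3: a family of converging inputs.} Choose a chaotic measure $\nu$ and a compact set $V'\subset V$ with $\nu(V')>0$. For an integer $Q\ge2$ and a coordinate $u\mapsto u^*$ of $\R^m$, put $\mu=1-1/Q$ and consider the closed relation
$$R=\{(\bar u,\bar v):|u_0^*-v_0^*|\ge1/Q,\ \ |u_n-v_n|\le Q\mu^n\text{ for all }n\ge0\}.$$
Every stable pair has a shift in one of these countably many relations. Hence for one of them, which we now fix, every Borel set of full measure contains an $R$-pair. Otherwise we could take an exceptional set for each relation and intersect all their shifts, obtaining a set of full measure with no stable pair.

We define invariant Borel sets $\Omega=\Omega_0\supset\Omega_1\supset\cdots$ of full measure. Given $\Omega_j$, the inputs that have an $R$-partner in $\Omega_j$ form the projection of a Borel set, and so a measurable set. This set is not null, since removing it from $\Omega_j$ leaves no $R$-pair. By ergodicity, almost every backward orbit visits it infinitely often. So we can choose $\Omega_{j+1}$ such that each $\bar v\in\Omega_{j+1}$ has integers $0<n_1<n_2<\cdots$ and inputs $\bar v^{(i)}\in\Omega_j$ with
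$$(\sigma^{-n_i}\bar v,\ \sigma^{-n_i}\bar v^{(i)})\in R .$$
On the annulus $\mu<|z|<1$ consider
$$e_i(z)=\sum_{n\in\Z}\big(v^{(i)}_{n-n_i}-v_{n-n_i}\big)^*z^{-n}.$$
The coefficients are bounded by $Q\mu^n$ for $n\ge0$ and by a constant for $n<0$. The constant term has modulus at least $1/Q$. After passing to a subsequence, $e_i$ therefore converges locally uniformly to a holomorphic function $e\not\equiv0$. We fix such a choice for each pair $(\bar v,j)$, and call the $\bar v^{(i)}$ the $j$-partners of $\bar v$.

Choose $\bar u\in\bigcap_j\Omega_j$ such that $\mathcal N=\{n\ge1:\sigma^n\bar u\in V'\}$ is infinite. Let $\mathcal S$ be the smallest set that contains $\bar u$ and, for every $j$, the $j$-partners of each element of $\mathcal S\cap\Omega_{j+1}$. It is countable, and $|v_n-u_n|=O(\mu^n)$ as $n\to+\infty$ for each $\bar v\in\mathcal S$.

{\bf Step 4: the family satisfies no polynomial relation.} Choose $0<b<1$ with $r:=1-a+ab>\mu$. By Weyl's theorem, almost every $\omega$ in the torus $\mathbb T^D\subset\C^D$ has the following property for each of the countably many choices $(\{n_i\},e)$ used in $\mathcal S$: the sequence $(\omega_1^{n_i},\ldots,\omega_D^{n_i})$ is equidistributed in $\mathbb T^D$, and $e(r\omega_s)\ne0$ for $s=1,\ldots,D$. Fix such an $\omega$, as close to $(1,\ldots,1)$ as Step 6 requires. Put $z_s=r\omega_s$, and define
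$$c:\mathcal S\to\C^D,\qquad c_s(\bar v)=\sum_{n\in\Z}(v_n-u_n)^*z_s^{-n}.$$
Two-sided series of this kind appear as obstructions to smoothness in \cite{KMY}. We claim that no nonzero polynomial vanishes on $c(\mathcal S)$.

Suppose that a polynomial $P$ vanishes on $c(\mathcal S\cap\Omega_j)$, and let $\bar v\in\mathcal S\cap\Omega_{j+1}$. Its $j$-partners satisfy
$$c_s(\bar v^{(i)})-c_s(\bar v)=r^{n_i}\omega_s^{n_i}e_i(z_s).$$
Dividing the identity $P(c(\bar v^{(i)}))-P(c(\bar v))=0$ by $r^{n_i}$ and taking limits along subsequences, we obtain
$$\sum_s\partial_sP(c(\bar v))\,e(z_s)\,\zeta_s=0\qquad\text{for all }\zeta\in\mathbb T^D .$$
So every $\partial_sP$ vanishes on $c(\mathcal S\cap\Omega_{j+1})$. By induction, a polynomial that vanishes on $c(\mathcal S)$ has all its derivatives equal to zero at $c(\bar u)$. This proves the claim.

{\bf Step 5: determinants, and an upper bound on $E^q$.} Let $k\ge2$ and $K=k^D$, and let $\beta$ range over $\{0,\ldots,k-1\}^D$. By Step 4 there are $\bar v^1,\ldots,\bar v^K\in\mathcal S$ with $\Delta_k:=\det\big(c(\bar v^j)^\beta\big)_{\beta,j}\ne0$. On $\mathcal O^q$ define
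$$f_{k,n}(\bl)=\det\big(\bx_n(\bl,\bar v^j)^\beta\big)_{\beta,j},\qquad \varphi_k=\limsup_{n\in\mathcal N,\ n\to\infty}\frac1n\log|f_{k,n}| .$$
For fixed $k$ the $f_{k,n}$ are holomorphic and locally uniformly bounded, so $\varphi_k\le0$.

Let $\bl\in E^q$, and choose $\tau<1$ larger than $\mu$ and than the $q$ contraction factors. For large $n\in\mathcal N$, all the $\sigma^n\bar v^j$ lie in $V$, so \eqref{eq_param} applies. By \eqref{eq_fade}, the points $y_n(\bar v^j)$ lie within $O(\tau^n)$ of one another, in a fixed bounded set.

Put $J_k=\lfloor(K/2)^{1/(D-1)}\rfloor$ and expand each function $\Phi^\beta$ about $y_n(\bar v^1)$, keeping the terms of degree less than $J_k$. There are at most $J_k^{D-1}\le K/2$ such monomials. So our matrix is the sum of a bounded matrix of rank at most $K/2$ and a matrix with entries $O(\tau^{nJ_k})$. When the determinant is expanded by columns, each nonzero term takes at least $K/2$ columns from the second matrix. This is the argument of \cite{BP}, and it gives
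\begin{equation}\label{eq_upper}
\varphi_k(\bl)\le\tfrac12J_kk^D\log\tau\qquad(\bl\in E^q).
\end{equation}
Here $\tau$ depends on $\bl$ but not on $k$, and $J_k/k\to\infty$.

{\bf Step 6: a lower bound on a circle.} Let $\bl_t$ consist of $q$ networks with $Au=tu^*(1,\ldots,1)$ and with diagonal matrices $B$, whose $D$ diagonal entries are the numbers $(z_s-1+a)/a$. If $\omega$ is close to $(1,\ldots,1)$ and $t_0>0$ is small, then for all complex $|t|\le t_0$ these networks lie in the ball of Step 1 about $(0,bI)$.

At $t=0$ all the states vanish. Their $t$-derivatives $\dot\bx_n$ at $t=0$ are bounded by Cauchy's estimate, and satisfy $\dot\bx_{n+1,s}=z_s\dot\bx_{n,s}+av_n^*$ under the input $\bar v$. Therefore
$$\dot\bx_{n,s}(\bar v)-\dot\bx_{n,s}(\bar u)=az_s^{n-1}\sum_{i<n}(v_i-u_i)^*z_s^{-i}=az_s^{n-1}\big(c_s(\bar v)+o(1)\big)\qquad(\bar v\in\mathcal S).$$
Let $H_k=\sum_\beta|\beta|\le Dk^{D+1}$. The function $t^{-H_k}f_{k,n}(\bl_t)$ is holomorphic on $|t|\le t_0$, and its value at $0$ is $\det(\dot\bx_n(\bar v^j)^\beta)$. A translation of $\C^D$ acts on our monomials by a unitriangular matrix, so it does not change this determinant. The modulus of the value at $0$ is thus $(ar^{n-1})^{H_k}(|\Delta_k|+o(1))$.

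Write $\langle\cdot\rangle$ for the mean over the circle $\{\bl_t:|t|=t_0\}$. Jensen's inequality gives
$$\langle\log|f_{k,n}|\rangle\ge H_k\log(t_0ar^{n-1})+\log(|\Delta_k|+o(1)).$$
We divide by $n$ and use Fatou's lemma, the integrands being bounded above. This yields
\begin{equation}\label{eq_lower}
\langle\varphi_k\rangle\ge Dk^{D+1}\log r .
\end{equation}

{\bf Step 7: comparison.} Choose $k_j$ with $J_{k_j}/k_j\ge2^j$. With $\widetilde\varphi_k\le0$ denoting the upper semicontinuous regularization of $\varphi_k$, put
$$\varphi=\sum_{j\ge1}2^{-j}k_j^{-D-1}\widetilde\varphi_{k_j}.$$
By \eqref{eq_lower}, $\langle\varphi\rangle\ge D\log r$. So $\varphi$ is a psh function on $\mathcal O^q$ that is not identically $-\infty$. Outside a pluripolar set we have $\widetilde\varphi_k=\varphi_k$ for all $k$. At the points of $E^q$ outside that set, \eqref{eq_upper} shows that every term of the series is at most $\frac12\log\tau$, so that $\varphi=-\infty$. Hence $E^q$ is pluripolar.

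There is then a psh function $\chi\not\equiv-\infty$ on the whole complex space with $\chi=-\infty$ on $E^q$. If $E$ were not pluripolar, then $\chi(\cdot,\lambda_2,\ldots,\lambda_q)\equiv-\infty$ for all $\lambda_2,\ldots,\lambda_q\in E$. Repeating this in each variable would give $\chi\equiv-\infty$. So $E$ is pluripolar. $\blacksquare$

\section{Precise Forecasting due to the Independence}

Call a subset $Z$ of a manifold \emph{determining} if no nonempty relatively open subset of $Z$ lies in a smooth hypersurface. A smooth function that vanishes on an open piece of such a set has zero differential there, by the implicit function theorem. Applying this to its derivatives in turn, we see that it is \emph{flat} there, i.e., all its derivatives vanish.

Theorem~\ref{Thm_Ind} takes care of the directions of the reservoir. The directions of $M$ must be supplied by $U$ itself. We say that $(U,T)$ is \emph{full} if one of the following holds:
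\begin{itemize}
\item[(F1)] $T$ restricts to a diffeomorphism between two neighborhoods of $U$, and $U$ is determining in $M$;
\item[(F2)] $U$ is the closure of its interior in $M$, and the critical points of $T$ are nowhere dense.
\end{itemize}

\begin{Theorem}{\bf (Uniqueness of the Readout.)}\label{Thm_Unique}
Let $(U,T)$ be chaotic and full. For almost every $\lambda\in\Lambda$, the set $Z_T$ is determining in $M\times\R^N$. Consequently $F_\Gamma-F$ is flat on $Z_T$ for every smooth exact readout $\Gamma$.
\end{Theorem}

{\bf Proof.} Take $\lambda$ as in Theorem~\ref{Thm_Ind}. That theorem applies to smooth functions on open subsets of $M\times\R^N$, since these extend locally to $\R^m\times\R^N$. Suppose that a nonempty open piece $Z'$ of $Z_T$ lies in a hypersurface $\Sigma$. Applied to a local defining function, the theorem shows that the tangent spaces of $\Sigma$ along $Z'$ contain $\{0\}\times\R^N$.

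Assume (F2). Every point of $Z'$ is then critical for the projection $\Sigma\to M$, so the projection of $Z'$ is a null set by Sard's theorem. On the other hand, $Z'$ comes from an open subset of $\Omega_T$. Its projection therefore contains $T^n(J)$ for some $n\ge0$ and some nonempty $J\subset U$ that is open in $M$. The critical points being nowhere dense, $T$ maps sets with interior to sets with interior. This is a contradiction.

Assume (F1). Now $Z_T$ is the graph of a function $\phi:U\to X$. If $L\ge1$ is a Lipschitz constant of $T^{-1}$ on $U$, then \eqref{eq_fade} gives
\begin{equation}\label{eq_Holder}
|\phi(u)-\phi(v)|\le C\sum_{j\ge1}\rho^{j-1}\min(L^j|u-v|,1)\le C'|u-v|^\eta
\end{equation}
for any $0<\eta\le1$ with $\rho L^\eta<1$.

Replace $\Sigma$ by a submanifold of least dimension that contains a nonempty open piece $Z'$ of $Z_T$. Its tangent spaces along $Z'$ again contain $\{0\}\times\R^N$. After shrinking it and choosing coordinates $u=(u',u'')$ on $M$, we may write $\Sigma=\{u''=\gamma(u',x)\}$, where $u''$ has at least one entry. By minimality, a smooth function of $(u',x)$ that vanishes on $Z'$ is flat there. Theorem~\ref{Thm_Ind} gives $\partial_x\gamma=0$ on $Z'$. So for $\psi=u_1''-\gamma_1(u',x)$, every partial derivative that involves an $x$-variable vanishes on $Z'$.

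Let $U'$ be a small compact neighborhood in $U$ over which the graph lies in $Z'$, and put $f_\alpha(u)=(\partial_u^\alpha\psi)(u,\phi(u))$ on $U'$. By Taylor's formula and \eqref{eq_Holder}, for every $\alpha$ and every $K$,
$$f_\alpha(v)=\sum_{|\beta|\le K}f_{\alpha+\beta}(u)\frac{(v-u)^\beta}{\beta!}+O\big(|v-u|^{\eta(K+1)}\big)\qquad(u,v\in U').$$
Given $k$, take $K$ with $\eta(K+1)\ge k+1$. Then the expansion truncated at order $k$ has remainder $O(|v-u|^{k+1})$. By Whitney's extension theorem there is a smooth $f$ with $\partial^\alpha f=f_\alpha$ on $U'$ for all $\alpha$. On $U'$ we have $f=0$ and $\partial f/\partial u_1''=1$. So $U$ is not determining, a contradiction. $\blacksquare$

In particular, along $Z_T$ every smooth exact readout has the same derivative,
$$DF_\Gamma=\begin{pmatrix}DT&0\\ \partial_ug&\partial_xg\end{pmatrix}.$$
For any ergodic measure on $Z_T$, its Lyapunov exponents are those of $T$ together with the conditional exponents of the network, and the latter are at most $\log\rho<0$. For two-state readouts, the approximate pattern seen in \cite{JHart} is thus an identity.

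{\bf When too few states are used.} The customary readout uses a single state. In \cite{MCS} it is also proposed to feed a scalar observation sequentially, so that the length of a delay vector need not be known. Neither leads to a smooth exact readout from one or two states, however many neurons are used.

\begin{Theorem}\label{Thm_Few}
{\rm (i)} Let $\Omega$ be a chaotic input set. For almost every $\lambda$, there is no smooth function $\gamma$, defined near the set of states, with $\gamma(x_n)=u_n$ for all $\bar u\in\Omega$.

{\rm (ii)} Let $S$ be a smooth diffeomorphism of a closed $d$-manifold $W$, and suppose that the supports of its ergodic measures of positive entropy have dense union. Let $\theta:W\to\R$ be smooth, and suppose that $\Phi_k=(\theta,\theta\circ S,\ldots,\theta\circ S^{k-1})$ is an embedding for some $k$. Drive \eqref{eq_RNN} with $u_n=\theta(S^nw)$. For almost every $\lambda$ and every $\ell\ge1$, if $u_n$ is a smooth function of $(x_{n-\ell},\ldots,x_n)$ for all $w\in W$, then $\Phi_\ell$ is an immersion. In particular $\ell\ge d+1$.
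\end{Theorem}

{\bf Proof.} (i) Let $X_\Omega$ be the compact set of states. Theorem~\ref{Thm_Ind}, applied to $\gamma(x)-u$, gives $D\gamma=0$ on $X_\Omega$. So the map $x\mapsto g(\gamma(x),x)$, which sends $X_\Omega$ onto itself, contracts all distances in $X_\Omega$ below some $\delta>0$ by a fixed factor less than $1$. Write $X_\Omega$ as a finite union of sets of diameter less than $\delta$. Their $n$th images still cover $X_\Omega$, and their diameters tend to $0$. Hence $X_\Omega$ is finite and the map permutes it. All the inputs are then periodic, so there is no stable pair, a contradiction.

(ii) The sequences of observations form a chaotic input set, because $\Phi_k$ is injective and $\theta$ is Lipschitz. Write $x_0=\phi(w)$. As in \eqref{eq_Holder}, $\phi$ is H\"older continuous. By \eqref{eq_RNN}, the hypothesis gives a smooth $\gamma$ with $\theta(S^\ell w)=\gamma(\Phi_\ell(w),\phi(w))$. Applying Theorem~\ref{Thm_Ind} repeatedly to $\gamma-u_\ell$, we find that $\partial_x^\beta\gamma=0$ on $Z^\ell_\lambda$ for all $\beta\ne0$. A Taylor expansion in $x$ about $(\Phi_\ell(w'),\phi(w'))$, of sufficiently high order, then gives
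$$\theta(S^\ell w')=\gamma(\Phi_\ell(w'),\phi(w))+o(\dist(w,w'))\qquad(w'\to w).$$
Thus $D_w(\theta\circ S^\ell)$ vanishes on $\ker D_w\Phi_\ell$, and so $DS$ maps this kernel into $\ker D_{Sw}\Phi_\ell$. A vector in the kernel is therefore annihilated by $D(\theta\circ S^j)$ for all $j\ge0$. It is zero because $\Phi_k$ is an immersion. Finally, a closed $d$-manifold has no immersion in $\R^\ell$ for $\ell\le d$. $\blacksquare$

\section{Dissipativity with a Shrinking Cushion}

We say that a compact invariant set \emph{attracts exponentially} if, for some $C>0$ and $\tau<1$, the $n$th image of every point in some neighborhood lies within $C\tau^n$ of the set for all $n\ge0$.

To allow for errors in learning we follow \cite{MCS} and consider a \emph{compact family} of readouts. By this we mean smooth readouts $\Gamma_p$ with a common domain, indexed by a compact metric space $P$, whose derivatives of all orders are jointly continuous in $p$ and the state, and at least one of which is exact. The training error is
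$$\err(p)=\max_{Y_T}|\Gamma_p-\Gamma_0| .$$
It involves no derivatives and no points outside $Y_T$.

\begin{Theorem}{\bf (Automatic Stability Theorem.)}\label{Thm_Stable}
Let $(U,T)$ be chaotic and full, and let $U$ attract exponentially in $M$. For almost every $\lambda\in\Lambda$ the following hold.

{\rm (i)} For every smooth exact readout $\Gamma$, the set $Y_T$ is Lyapunov stable and attracts exponentially under $G_\Gamma$. The forecasts $\hat u_n$ of any run started near $Y_T$ satisfy $|\hat u_{n+1}-T\hat u_n|=O(\epsilon^n)$ for every $\epsilon>0$. In case {\rm (F1)} there is a true orbit $\{u_n\}_{n\ge n_0}$ of $T$ in $M$ with $|\hat u_n-u_n|=O(\epsilon^n)$ for every $\epsilon>0$.

{\rm (ii)} For every compact family there are a neighborhood $\mathcal Y$ of $Y_T$, constants $C,\epsilon_0>0$ and $s<1$, and a function $\omega$ with $\omega(\epsilon)\to0$ as $\epsilon\to0$, such that
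$$\dist(G_{\Gamma_p}^ny,Y_T)\le Cs^n+\omega(\err(p))\qquad\text{for } y\in\mathcal Y,\ n\ge0,\ \err(p)\le\epsilon_0 .$$
If $P$ is a closed cube and $\Gamma_p(y)$ is real analytic in $(p,y)$, as for a feedforward $\tanh$ network, one can take $\omega(\epsilon)=C\epsilon^\alpha$ with $\alpha>0$.
\end{Theorem}

{\bf Proof.} Take $\lambda$ as in Theorem~\ref{Thm_Unique}, and write $d(z)=\dist(z,Z_T)$. We first build a H\"older continuous Lyapunov function for $F$.

The union $M_0$ of the forward images of a small compact neighborhood of $U$ is compact and forward invariant, and $\dist(T^nu,U)\le C\tau^n$ on it. So $\mathcal Z=M_0\times[-2,2]^N$ is a compact forward invariant neighborhood of $Z_T$. Let $L>1$ be a Lipschitz constant of $F$ on $\mathcal Z$. Given $z\in\mathcal Z$ and $0\le j\le n$, write $F^{n-j}z=(u,x)$ and choose $(v,y)\in Z_T$ with $|u-v|\le C\tau^{n-j}$. Comparing the next $j$ iterates of $(u,x)$, $(v,x)$ and $(v,y)$, we get
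$$d(F^nz)\le C(L^j\tau^{n-j}+\rho^j).$$
Taking for $j$ a small fixed fraction of $n$ gives $d(F^nz)\le C\tau_1^n$ with $0<\tau_1<1$.

Fix $\tau_1<s_0<s<1$, and define on $\mathcal Z$
$$\mathcal V(z)=\sup_{n\ge0}s_0^{-n}d(F^nz).$$
Then $\mathcal V\ge d$, $\mathcal V=0$ on $Z_T$, and $\mathcal V\circ F\le s_0\mathcal V$. If $0<\eta<1$ is so small that $L^\eta\tau_1^{1-\eta}\le s_0$, then
$$|\mathcal V(z)-\mathcal V(z')|\le\sup_ns_0^{-n}\min(L^n|z-z'|,\,C\tau_1^n)\le C'|z-z'|^\eta .$$

(i) By Theorem~\ref{Thm_Unique} and Taylor's formula, for every $K$ we have
\begin{equation}\label{eq_flat}
|F_\Gamma z-Fz|\le C_K\,d(z)^K\qquad\text{near }Z_T .
\end{equation}
Take $K\ge2/\eta$. If $\delta>0$ is small and $\mathcal V(z)\le\delta$, then $F_\Gamma z$ is defined and lies in the interior of $\mathcal Z$, and
\begin{equation}\label{eq_Lyap}
\mathcal V(F_\Gamma z)\le s_0\mathcal V(z)+C''\,\mathcal V(z)^2\le s\,\mathcal V(z).
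\end{equation}
So $Z_T$ is Lyapunov stable and attracts exponentially under $F_\Gamma$. Since $\kappa_\Gamma(Y_T)=Z_T$, \eqref{eq_conj} gives the same for $Y_T$ under $G_\Gamma$. As $K$ is arbitrary, \eqref{eq_flat} shows that the errors $e_n=|\hat u_{n+1}-T\hat u_n|$ decay faster than any exponential.

In case (F1), let $L_1$ be a Lipschitz constant of $T^{-1}$ on a neighborhood of $U$. The sums $\sum_{j\ge0}L_1^{j+1}e_{n+j}$ also decay faster than any exponential, and $\dist(\hat u_n,U)\to0$. By induction on $j$, for all $n$ beyond some $n_0$ the points $T^{-j}\hat u_{n+j}$ stay in that neighborhood, and consecutive ones differ by at most $L_1^{j+1}e_{n+j}$. Their limits $u_n$ as $j\to\infty$ form the required orbit.

(ii) The set $P_0=\{p:\err(p)=0\}$ is compact, so the constants in \eqref{eq_flat} and \eqref{eq_Lyap} can be chosen uniformly on it. Fix a compact neighborhood $\mathcal K$ of $Y_T$ in the common domain, and take $\delta$ so small that $\iota(\{\mathcal V\le\delta\})\subset\mathcal K$. By compactness of $P$, each $p$ has a $p'\in P_0$ with
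$$\max_{\mathcal K}|\Gamma_p-\Gamma_{p'}|\le\omega_0(\err(p)),$$
where $\omega_0(\epsilon)\to0$ as $\epsilon\to0$. For small $\err(p)$ it follows that
$$\mathcal V(F_{\Gamma_p}z)\le s\,\mathcal V(z)+C'\omega_0(\err(p))^\eta\le\delta\qquad\text{whenever }\mathcal V(z)\le\delta .$$
Choose $\mathcal Y\subset\mathcal K$ so that $\mathcal V\circ\kappa_{\Gamma_{p'}}\le\delta/2$ on $\mathcal Y$ for all $p'\in P_0$. Then $\mathcal V\circ\kappa_{\Gamma_p}\le\delta$ on $\mathcal Y$ when $\err(p)$ is small. Iterating the last displayed inequality and using \eqref{eq_conj}, we obtain the claim with $\omega$ a constant multiple of $\omega_0^\eta$.

In the analytic case, integrate $|\Gamma_p-\Gamma_0|^2$ against a probability measure with support $Y_T$. The result is an analytic function of $p$ that is at most $\err(p)^2$ and whose zero set in $P$ is $P_0$. The \L ojasiewicz inequality bounds $\dist(p,P_0)$ by a constant times a positive power of $\err(p)$. So $\omega_0$ can be taken to be of that form. $\blacksquare$

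\section{Examples and Counterexamples}

{\bf Systems that are covered.} Theorem~\ref{Thm_Stable} applies with $U=M$ to transitive Anosov diffeomorphisms, sampled transitive Anosov flows and expanding maps. It applies to a nontrivial hyperbolic attractor whose open pieces have Hausdorff dimension greater than $\dim M-1$, such as the Plykin attractor.

It also applies to the logistic map $T(u)=pu(1-u)$ on $M=(0,1)$, for every $p<4$ at which the core $U=[T^2(\frac12),T(\frac12)]$ is a nondegenerate interval on which $T$ is transitive. The core map is then conjugate to the core of a tent map \cite{Parry}. The latter has an ergodic measure equivalent to Lebesgue measure, which falls under the second case of Section~\ref{Sec_RC}. A neighborhood of $U$ is mapped into $U$ in finitely many steps.

At $p=4$, with $M=\R$, the set $U=[0,1]$ does not attract, but Theorem~\ref{Thm_Unique} still holds. Every smooth exact readout then has the eigenvalue $4$ at the fixed point $(0,0)$ of $F_\Gamma$, with an unstable curve that enters $\{u<0\}$. So no smooth exact readout is stable for this map, which is the example used in \cite{MCS} to motivate dissipativity.

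{\bf A delay line.} Let $M$ be open, $a=1$ and $B=0$. The pair $(x_{n-1},x_n)$ is then a smooth recoding of $(u_{n-2},u_{n-1})$. The readout
$$\hat u_n=T\hat u_{n-1}+2(\hat u_{n-1}-T\hat u_{n-2})$$
is smooth and exact, and it doubles the error $\hat u_n-T\hat u_{n-1}$ at every step. So Theorem~\ref{Thm_Stable} fails for a delay line, and ``almost every'' cannot be replaced by ``every''.

The next theorem tests the remaining hypotheses.

\begin{Theorem}\label{Thm_Unstable}
Let $\lambda\in\Lambda$ with $A$ injective. In each of the following cases there is an exact readout of the stated class for which $Y_T$ is not Lyapunov stable.

{\rm (i)} Class $C^\infty$, if $U$ contains a periodic orbit near each point of which $U$ lies in a smooth hypersurface of $M$.

{\rm (ii)} Class $C^r$, where $1\le r\le\infty$, if $U=M$, $T$ is a diffeomorphism with a fixed point, and the function $\phi$ whose graph is $Z_T$ is $C^r$.
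\end{Theorem}

{\bf Proof.} Let $\Psi_t$ be the flow of a compactly supported smooth vector field $\xi$ on $M$, and let $f(u,x)$ be a function that vanishes on $Z_T$. By \eqref{eq_SI}, for each real $c$ there is an exact readout, as smooth as $f$, with
$$\Gamma(\iota(u,x))=\Psi_{cf(u,x)}(Tu).$$

In case (i), choose $f=f(u)$ vanishing on $U$ and $\xi$ so that $df(\xi)=1$ along the periodic orbit. Let $k$ be the period, and let $z\in Z_T$ be a periodic point above the orbit. The trace of $DF_\Gamma^k(z)$ is a polynomial in $c$ with leading term $c^k$.

In case (ii), let $w$ be the fixed point, $z=(w,\phi(w))$ and $k=1$. Differentiating $\phi(Tu)=g(u,\phi(u))$ shows that $D\phi(w)\ne0$, since $\partial_ug$ is injective. Choose an index $i$ and a field $\xi$ with $d\phi_i(\xi)=1$ at $w$, and put $f=\phi_i(u)-x_i$. The trace of $DF_\Gamma(z)$ is $c$ plus a constant.

Let $L\ge1$ be a Lipschitz constant of $F$ on $Z_T$. In both cases $DF_\Gamma^k(z)$ has an eigenvalue of modulus greater than $L^k$ when $c$ is large. The strong unstable manifold theorem \cite{HPS} gives a backward orbit $z_0,z_{-1},\ldots$ of $F_\Gamma^k$ with $z_0\ne z$ and $|z_{-j}-z|=o(L^{-kj})$. If it lay in $Z_T$, we would have $|z_0-z|\le L^{kj}|z_{-j}-z|\to0$. So one of its points lies outside $Z_T$, and that point is reached from arbitrarily near $z$. The embedding $\iota$ carries this instability to $Y_T$. $\blacksquare$

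Part (i) makes our criterion exact. Let $U$ be a chaotic, exponentially attracting set of a diffeomorphism, with dense periodic points. A hypersurface that contains $U$ near one periodic point is carried by $T$ along its orbit. So, for almost every $\lambda$, \emph{all smooth exact readouts are stable if and only if $U$ is determining in $M$.}

Part (i) also applies when the inputs are delay vectors of a system with a periodic orbit, lying on a $d$-manifold in $\R^{2d+1}$, and the readout may take any value in $\R^{2d+1}$. The network does not remove the instability that is already present in the delay space. To use Theorem~\ref{Thm_Stable} there, the values of the readout must be kept on the manifold.

As for part (ii), $\phi$ is $C^r$ when $\rho\max(1,\sup\|DT^{-1}\|)^r<1$ \cite{HPS,Stark}. For an isometry this holds for all $r$, so chaos cannot be omitted from Theorem~\ref{Thm_Stable}. For a hyperbolic toral automorphism and any fixed finite $r$, it holds when $a=1$ and $\|B\|$ is small. So $C^\infty$ cannot be replaced by any one finite order of smoothness.

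\section{Conclusions}

Roughness of a reservoir's response is usually counted as a defect, since it obstructs smooth readouts. For a readout of one state the obstruction is complete at the level of $C^\infty$ functions. With two successive states, SI-invertibility supplies a smooth exact readout, and the same roughness then leaves the learner no freedom that could destabilize it. For chaotic, full and exponentially attracting systems, this proves in a strong form the advantage in stability that was proposed for causal embedding in \cite{MCS}.

The stability obtained is local, and its constants are not effective. The exceptional set of weights depends on the system, and readouts with ReLU units are not covered. We do not know whether, for almost every network, some finite order of smoothness depending on the weights already suffices.

\section{Appendix: Results Used from the Literature}

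{\bf Pluripotential theory} \cite{BT,Klimek}. A subset of $\C^n$ is pluripolar if it lies locally in the set where a psh function, not identically $-\infty$, equals $-\infty$. By Josefson's theorem one such function on all of $\C^n$ suffices. Countable unions of pluripolar sets are pluripolar, and a pluripolar set meets $\R^n$ in a set of Lebesgue measure zero.

On a connected open set, a decreasing limit of psh functions is psh or identically $-\infty$. If $\varphi$ is the upper limit of a sequence of psh functions that is locally uniformly bounded above, then its upper semicontinuous regularization $\widetilde\varphi$ is psh or identically $-\infty$. By the Bedford--Taylor theorem, $\{\varphi<\widetilde\varphi\}$ is pluripolar.

{\bf Entropy and stable manifolds} \cite{LY}. For a $C^2$ diffeomorphism of a closed manifold and an ergodic measure of positive entropy, the conditional measures on stable manifolds are not point masses. Hence every set of full measure contains two distinct points of one stable manifold, and their forward orbits approach each other exponentially.

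{\bf Weyl's theorem} \cite{KN}. If $n_1,n_2,\ldots$ are distinct integers, then $(\omega_1^{n_i},\ldots,\omega_D^{n_i})$ is equidistributed in $\mathbb T^D$ for almost every $\omega\in\mathbb T^D$.

{\bf The \L ojasiewicz inequality} \cite{BM}. If $f$ is real analytic near a closed cube $P$ and its zero set $P_0$ in $P$ is nonempty, then $\dist(p,P_0)\le C|f(p)|^\alpha$ on $P$ for some $C,\alpha>0$.

\end{document}
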